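# Some Points Stop Leaking: The Lifetime Privacy Cost of DP-SGD for Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A per-instance analysis of DP-SGD charges a datapoint, at each step, according to its sensitivity at the current model. Thudi et al. measured these charges and saw them fall during training. Can they fall fast enough to be summable, so that one may train forever, publish every checkpoint, and still protect the point? We answer this for linear classifiers trained at a constant step size with the logistic, hinge or softmax loss. On every dataset, the answer depends on one integer $k$: among the models that fit the data, the codimension of those that get the point wrong. The expected squared sensitivity at step $t$ is of order $t^{-k/2}$. The true KL divergence between $T$-step runs is of order $T$, $\sqrt T$, $\ln T$ or $1$ according as $k=0$, $1$, $2$ or $k\ge3$. An infinite run reveals membership with certainty if $k\le2$, and satisfies per-instance Rényi DP if $k\ge3$. Finally, consider $n$ samples from a compactly supported density with a margin, in dimension at least three. For almost every point, logistic training with a fixed batch size then has lifetime Rényi cost $\Theta(1/n^2)$, the order of a single step.

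## 1 Introduction

When DP-SGD [2] publishes its checkpoints, the standard Rényi bound on its privacy loss grows linearly in the number of steps. Thudi, Jia, Meehan, Shumailov and Papernot [1] showed that a given point in a given dataset can cost much less. Their bound depends on the distribution of the point's clipped gradient norm at each step. They estimate this distribution by retraining, and their Figure 1 shows the per-step cost decreasing.

We ask whether the area under such a curve is finite, and which property of a point decides this. A finite experiment cannot settle the question. There is also a reason to expect a negative answer: DP-SGD never converges, and its noise keeps pushing the model toward mistakes.

For linear classifiers the long-run behaviour has a simple description. The models that fit the data form a cone. Well inside the cone, gradients are negligible and the model follows the noise. Near a wall, gradients push it back. DP-SGD therefore resembles Brownian motion reflected in the cone, and a point leaks only while the model is near the part of the cone that gets it wrong. Brownian motion keeps returning near a subspace of codimension at most two, but eventually escapes one of codimension three.

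We make this picture rigorous for the actual algorithm, with clipping, Poisson sampling and any fixed step size. We find:

1. **There are exactly four growth rates.** Leakage grows like $T$, $\sqrt T$, $\ln T$ or $1$ (Theorems 3.2 and 3.4). The lower bounds concern the true divergence, so no accountant can improve these rates.
2. **An infinite run can cost as little as a bounded number of steps.** For large samples with a margin, this holds at every fixed Rényi order, uniformly in the sample size (Theorem 3.5).
3. **For generic separable data, the points that leak forever are the extreme ones.** For Gaussian features labelled by a half-space, their expected number stays bounded as the dataset grows (Corollary 4.1).

The third finding gives a precise form to the intuition in [1] that a point is protected by others like it. In the long run, the protection comes from being a positive combination of other points.

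## 2 Background

We fix the algorithm and the models in Section 2.1, and describe earlier per-instance work in Section 2.2. Other routes to bounded privacy loss are compared in Section 5.1.

### 2.1 DP-SGD for Linear Classifiers

Let $g_x(\theta)\in\mathbb R^d$ be the negative clipped gradient of a point $x$, divided by the clipping norm, so that $|g_x|\le1$. From a fixed $\theta_0$, DP-SGD on a dataset $X$ of $n$ points computes
$$\theta_{t+1}=\theta_t+\eta\Big(\sum_{x\in X}b_{t,x}\,g_x(\theta_t)+\sigma\xi_t\Big).$$
Here $\eta,\sigma>0$ and $q\in(0,1]$, and the variables $b_{t,x}\sim\mathrm{Bernoulli}(q)$ and $\xi_t\sim N(0,I)$ are independent. We write $\mathrm{Train}_T(X)$ for the law of $(\theta_1,\dots,\theta_T)$, allowing $T=\infty$. The symbol $\mathbb E_\theta$ means that $\theta_0=\theta$. The letters $c,C$ denote positive constants that may change between lines.

**Models.** Each point $x$ has a nonempty, linearly independent set $Z(x)\subset\mathbb R^d$ of *margin vectors*. A model $\theta$ *errs on* $x$ if $\langle z,\theta\rangle\le0$ for some $z\in Z(x)$. We assume $g_x(\theta)=\sum_{z\in Z(x)}a_{x,z}(\theta)z$, with measurable coefficients satisfying:

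- **(M1)** $0\le a_{x,z}(\theta)\le C e^{-\langle z,\theta\rangle_+}$.
- **(M2)** $a_{x,z}(\theta)\ge c$ if $\theta$ errs on $x$ and $z$ minimizes $\langle z,\theta\rangle$ over $Z(x)$.

For the binary logistic and hinge losses with features $\phi\ne0$ and label $y=\pm1$, take $Z(x)=\{y\phi\}$. For softmax cross-entropy, take $Z(x)=\{(e_y-e_j)\otimes\phi:j\ne y\}$. The unclipped coefficients are then class probabilities, and the one in (M2) is the largest of them. In all three cases clipping multiplies the coefficients by a factor bounded above and below, so both conditions hold.

**Per-instance privacy.** Let $X'=X\cup\{x^*\}$. Per-instance Rényi DP [1, 3, 4] bounds the Rényi divergence $D_\alpha$ between $\mathrm{Train}_T(X)$ and $\mathrm{Train}_T(X')$ in both directions. We write $D_1$ for the KL divergence. The sensitivity of $x^*$ and its accumulated square are
$$\Delta(\theta)=|g_{x^*}(\theta)|,\qquad N_T=\sum_{t<T}\Delta(\theta_t)^2.$$

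Theorem 3.2 of [1], which builds on [5], treats one step from $\theta$ at an integer order $\beta\ge2$. It bounds both divergences by
$$\frac1{\beta-1}\ln\mathbb E_{j\sim\mathrm{Bin}(\beta,q)}\exp\frac{\Delta(\theta)^2j(j-1)}{2\sigma^2}.$$
Since $e^{\Delta^2u}-1\le\Delta^2(e^u-1)$ and $\mathbb P(j\ge2)\le\binom\beta2q^2$, this is at most
$$\kappa_\beta\,q^2\Delta(\theta)^2,\qquad \kappa_\beta=\tfrac\beta2\big(e^{\beta(\beta-1)/(2\sigma^2)}-1\big).\tag{1}$$

### 2.2 Motivation for Studying Long Runs

The accountants in [1, 7, 8] take sensitivities measured during training as input. They do not predict how those sensitivities evolve. Thudi et al. suggest studying models in which the distributions can be calculated. The closest work we know is by Benarroch, Atif and Cappé [9], who obtain explicit sensitivity bounds for noisy ridge regression and use them for unlearning. There the residual has a variance bounded away from zero, so the sensitivities do not vanish.

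For classification, noiseless gradient descent on separable data converges in direction to the maximum-margin model [10]. With constant noise, we find instead a Gaussian conditioned on the cone of fitting models. That distribution also arises as a limit of exponential weights for logistic regression [11]. A limit law is not enough for our question, because the events that cause leakage can have probability tending to zero.

## 3 A Long-Run Analysis of DP-SGD

We first determine how sensitivity decays. We then convert this into matching bounds on leakage, and finally remove the dependence on the dataset size.

### 3.1 One Integer Determines the Decay of Sensitivity

**Definition 3.1.** The *version cone* of $X$ is
$$K(X)=\{\theta:\langle z,\theta\rangle\ge0\text{ for all }x\in X,\ z\in Z(x)\}.$$
The *error codimension* of a point $x^*$, which may or may not belong to $X$, is
$$k(x^*;X)=\dim K(X)-\dim\{\theta\in K(X):\theta\text{ errs on }x^*\}.$$

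No separability is assumed. For example, $K(X)=\{0\}$ gives $k=0$.

For strictly separable binary data, duality of polyhedral cones gives a second description. Let $z^*$ be the margin vector of $x^*$, and let $\mathrm{cone}(X)$ be generated by the margin vectors of $X$. Then $k=0$ if $z^*\notin\mathrm{cone}(X)$. Otherwise, $k$ is the dimension of the smallest face of $\mathrm{cone}(X)$ containing $z^*$.

**Theorem 3.2.** *Run DP-SGD on $X$. Put $K=K(X)$, $k=k(x^*;X)$ and $\rho(\theta)=\mathrm{dist}(\theta,K)$. Then*
$$\mathbb E\,\Delta(\theta_t)^2=\Theta(t^{-k/2}).$$
*More precisely, there are $\lambda,C>0$ such that the following hold.*

*(a) For all $\theta$ and $t\ge0$, we have $\mathbb E_\theta e^{\lambda\rho(\theta_t)}\le Ce^{\lambda\rho(\theta)}$ and*
$$\mathbb E_\theta\big[e^{\lambda\rho(\theta_t)}\Delta(\theta_t)^2\big]\le Ce^{\lambda\rho(\theta)}(t+1)^{-k/2}.$$

*(b) For each $R$ there is $c_R>0$ such that $\liminf_t t^{k/2}\mathbb E_\theta\Delta(\theta_t)^2\ge c_R$ whenever $\rho(\theta)\le R$.*

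*(c) Let $G$ be a standard Gaussian on $\mathrm{span}\,K$, conditioned to lie in $K$. For each fixed start, $\theta_t$ can be coupled with $G$ so that $\mathbb E|\theta_t-\eta\sigma\sqrt t\,G|=O(\ln t)$.*

The noise, step size, sampling rate and clipping norm affect only the constants. The exponent is a property of the data.

*Proof Sketch:* Over $s$ steps, DP-SGD stays within $O(\ln s)$ of a reflected Brownian motion. One such comparison over the whole run would lose logarithmic factors. We therefore restart it on blocks whose lengths halve as time $t$ approaches. A block of length $s$ contributes a relative error of order $\ln s/\sqrt s$, and these errors are summable. The full proof is in Appendices A.1–A.4.

### 3.2 From Sensitivity to True Leakage

Let $P_T,Q_T$ be $\mathrm{Train}_T(X)$ and $\mathrm{Train}_T(X')$ in either order. The next lemma collects standard change-of-measure arguments. Its upper bound is the Cauchy–Schwarz step commonly used with Girsanov's theorem, as in [14]. Its last assertion is an instance of the criterion in [15].

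**Lemma 3.3.** *Let $v=\sigma^2+q(n+1)$, let $\alpha>1$, and let $\beta\ge2\alpha-1$ be an integer. For $T\le\infty$,*
$$\frac{q^2\,\mathbb E_PN_T}{4v+1}\le D_1(P_T\|Q_T)\le D_\alpha(P_T\|Q_T)\le\frac{\ln\mathbb E_P\exp\big(2(\alpha-1)\kappa_\beta q^2N_T\big)}{2(\alpha-1)}.$$
*If $N_\infty=\infty$ almost surely under $P_\infty$, then $P_\infty$ and $Q_\infty$ are mutually singular.*

*Proof.* Let $f,f'$ be the two densities of one step from $\theta$. Consider the component of $(\theta_1-\theta)/\eta$ along $g_{x^*}(\theta)$. Its variance is at most $v$ under both densities, and its two means differ by $q\Delta$. Centering at their midpoint and applying Cauchy–Schwarz gives
$$q^2\Delta^2\le4\big(v+\tfrac14\big)\int(\sqrt f-\sqrt{f'})^2.$$
Equivalently,
$$\int\sqrt{ff'}\le1-\frac{q^2\Delta^2}{8v+2}.\tag{2}$$
The first inequality now follows from $D_1\ge2(1-\int\sqrt{ff'})$ and the chain rule. The second is monotonicity in the order.

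Put $\mathcal L_T=\ln(dP_T/dQ_T)$ and $y=2(\alpha-1)\kappa_\beta q^2$. By (1), $\exp(2(\alpha-1)\mathcal L_T-yN_T)$ is a $P$-supermartingale. Cauchy–Schwarz gives
$$\mathbb E_Pe^{(\alpha-1)\mathcal L_T}\le(\mathbb E_Pe^{yN_T})^{1/2},$$
which is the third inequality. The case $T=\infty$ follows because the divergence of an infinite sequence is the limit of those of its prefixes [16].

Finally, (2) makes $\exp(-\mathcal L_T/2+q^2N_T/(8v+2))$ a nonnegative $P$-supermartingale, so it is almost surely bounded. If $N_T\to\infty$, then $dQ_T/dP_T\to0$ almost surely under $P$. This is singularity. ∎

We can now state the classification. Let $\Gamma_k(T)=\sum_{t=1}^Tt^{-k/2}$.

**Theorem 3.4.** *Let $k$ be the error codimension of $x^*$ in the dataset that generates $P$. There are $c,C>0$ such that, for all $T\ge2$ and $1\le\alpha\le1+c/\Gamma_k(T)$,*
$$c\,\Gamma_k(T)\le D_\alpha(P_T\|Q_T)\le C\,\Gamma_k(T).$$
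*If $k\le2$, the two infinite runs are mutually singular. If $k\ge3$, the infinite run satisfies $(\alpha,\varepsilon)$ per-instance Rényi DP for some $\alpha>1$ and $\varepsilon<\infty$.*

| $k$ | Position of $z^*$ (separable binary data) | KL after $T$ steps |
|---|---|---|
| $0$ | outside the data cone | $\Theta(T)$ |
| $1$ | on an extreme ray | $\Theta(\sqrt T)$ |
| $2$ | inside a two-dimensional face | $\Theta(\ln T)$ |
| $\ge3$ | anywhere else in the cone | $\Theta(1)$ |

The usual conversion [4] gives $P_T(S)\le e^\varepsilon Q_T(S)+\delta$ for all events $S$, with $\varepsilon=C\,\Gamma_k(T)\ln(e/\delta)$.

*Proof.* For $t\ge1$ the iterate has full support, so $\mathbb E\Delta(\theta_t)^2>0$. The lower bound therefore follows from Theorem 3.2(b) and Lemma 3.3.

For the upper bound we use Khasminskii's moment argument [17], with a weight. We have
$$N_T^j\le j!\sum_{t_1\le\dots\le t_j<T}\Delta(\theta_{t_1})^2\cdots\Delta(\theta_{t_j})^2e^{\lambda\rho(\theta_{t_j})}.$$
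Sum over $t_j$, then $t_{j-1}$, and so on, using the Markov property and Theorem 3.2(a) each time. This gives
$$\mathbb E_\theta N_T^j\le j!\,(C\Gamma_k(T))^je^{\lambda\rho(\theta)}.\tag{3}$$
Hence $\mathbb Ee^{yN_T}\le1+2Cy\Gamma_k(T)e^{\lambda\rho(\theta_0)}$ whenever $0\le Cy\Gamma_k(T)\le\frac12$. Lemma 3.3 with $\beta=3$ proves the upper bound.

Suppose $k\le2$ and $\rho(\theta)\le R$. For large $T$, Theorem 3.2(b) gives $\mathbb E_\theta N_T\ge c_R\Gamma_k(T)/2$. By (3) with $j=2$ and the Paley–Zygmund inequality, $\mathbb P_\theta(N_\infty=\infty)$ is bounded below by a positive number depending only on $R$.

By Theorem 3.2(a) and Fatou's lemma, $\liminf_t\rho(\theta_t)<\infty$ almost surely. Thus, almost surely, the conditional probability of $\{N_\infty=\infty\}$ given the first $t$ steps does not tend to zero. Lévy's zero–one law shows that this event has probability one, and Lemma 3.3 gives singularity.

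Suppose $k\ge3$. Then $\Gamma_k(\infty)<\infty$, so the divergence is finite for some $\alpha>1$ and the laws are not singular. By the previous case, the error codimension in the other dataset is also at least three. The reverse divergence is therefore finite for some $\alpha>1$ as well. ∎

### 3.3 A Lifetime Bound That Is Uniform in the Dataset Size

The constants above depend on the dataset, and the admissible order may be close to one. For large samples we can remove both limitations.

**Theorem 3.5.** *Let $d\ge3$. Let $\nu$ be a distribution on $\mathbb R^d$ whose support $S$ is compact and satisfies $\langle w,z\rangle\ge\gamma>0$ on $S$, for some unit vector $w$. Let the margin vectors of $X$ be the first $n$ terms of an i.i.d. sequence from $\nu$, and let $z^*$ be interior to $\mathrm{cone}(S)$. Use the logistic loss with fixed $\eta,\sigma,\theta_0$ and clipping norm, and with $q=L/n$ for a fixed $L>0$.*

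*For each $\alpha\ge1$ there are deterministic $c,C>0$ such that, almost surely for all large $n$,*
$$\frac c{n^2}\le D_\alpha(P_T\|Q_T)\le\frac C{n^2}\qquad\text{for every }1\le T\le\infty,$$
*in both directions.*

If $\nu$ has a density, then $\nu$-almost every $z^*$ qualifies, since the boundary of a convex set has measure zero. For comparison, the data-independent Rényi bound is of order $T/n^2$.

*Proof Sketch:* We construct a substitute for $|\theta|$ that no gradient step can decrease. Near the version cone it is close to the Euclidean norm, so in dimension at least three the noise carries it to infinity. Away from the cone, a constant fraction of the sample pushes the model back. Together these facts bound an exponential moment of $N_\infty$ uniformly in $n$. The full proof is in Appendix A.5.

## 4 Consequences for Separable Data

We now specialize to binary classification, first with many more points than dimensions and then in arbitrary dimension.

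### 4.1 Few Datapoints Leak Forever

**Corollary 4.1.** *Let $d\ge3$. Suppose $X'$ is strictly separable, and every set of at most $d$ of its margin vectors is linearly independent. A training point has finite lifetime KL leakage if and only if it does not span an extreme ray of $\mathrm{cone}(X')$.*

*For standard Gaussian features labelled by a half-space through the origin, the expected number of points with infinite lifetime leakage converges as $n\to\infty$. The limit is at most $\pi^2d(d-2)/6$.*

*Proof.* Put $X=X'\setminus\{x^*\}$. If $z^*$ is extreme, then $k(x^*;X')=1$ and $k(x^*;X)=0$. Otherwise, Carathéodory's theorem and general position express $z^*$ as a strictly positive combination of $d$ independent vectors of $X$. Both codimensions then equal $d$. Theorem 3.4 gives the first claim.

In the Gaussian model, the directions of the margin vectors are uniform on a half-sphere. The expected number of vertices of their spherical convex hull converges [18]. The expected number of edges converges to $\frac{\pi^2}2\binom d3$; see [19, Section 2.2]. Every vertex meets at least $d-1$ edges, which gives the bound. ∎

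Deleting all extreme points makes the next convex layer extreme, and its points then leak forever. In this setting, the layers of the privacy onion observed by Carlini et al. [20] are the layers of convex hull peeling.

### 4.2 The Remaining Datapoints Leak at a Square-Root Rate

If the margin vectors are linearly independent, every point is extreme. The two directions then differ: the KL divergence of the run with the point from the run without it is $\Theta(\sqrt T)$, while the reverse is $\Theta(T)$. For full-batch hinge training we can identify the first constant.

**Corollary 4.2.** *Use the hinge loss, clipping norm $1$ and $q=1$. Let the margin vectors $z_i$ of $X'$ be linearly independent unit vectors. Let $H_i$ be the Gaussian surface area of the facet $K(X')\cap z_i^\perp$, divided by the Gaussian volume of $K(X')$. Then*
$$D_1\big(\mathrm{Train}_T(X')\,\|\,\mathrm{Train}_T(X'\setminus\{x_i\})\big)=\frac{H_i}{2\sigma}\sqrt T+O(\ln T).$$

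*Proof.* Each $g_{x_i}$ is either $0$ or $z_i$. Let $A_i$ count the steps at which it is $z_i$. The divergence equals $\mathbb EA_i/(2\sigma^2)$, and $\mathbb E\theta_T=\theta_0+\eta\sum_i(\mathbb EA_i)z_i$. The divergence theorem gives $\mathbb EG=\sum_iH_iz_i$. Comparing coefficients in Theorem 3.2(c) yields $\mathbb EA_i=\sigma H_i\sqrt T+O(\ln T)$. ∎

The square-root rate also has an explicit, dimension-free form, obtained by adapting Novikoff's perceptron argument [21].

**Fact 4.3.** *Use the logistic loss, clipping norm $1$ and $\theta_0=0$. Suppose the $n$ margin vectors of $X$ have norm at most $1$, and some unit vector separates them with margin $\gamma$. With $L=qn$ and $\Lambda=\ln(e+LT)$,*
$$\sum_{x\in X}D_1\big(\mathrm{Train}_T(X)\|\mathrm{Train}_T(X\setminus\{x\})\big)\le\frac{q\kappa_2}{\gamma^2}\Big(2\sigma\sqrt{2T\ln(en)}+\frac{4\Lambda}\eta+L+1\Big).$$

*Proof.* Write $\theta_t=\eta(S_t+\sigma B_t)$, where $S_t$ sums the sampled vectors $g_x$ and $B_t$ sums the noise. Let $A=\sum_{t<T,i}b_{t,i}a_i(\theta_t)$. By (1) and the chain rule, the left side is at most $q\kappa_2\mathbb EA$.

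Let $M=\max_{i,\,t\le T}\langle-z_i,B_t\rangle$. The bound $\mathbb P(M>u)\le ne^{-u^2/(2T)}$ gives $\mathbb EM^2\le2T\ln(en)$. We also have
$$|S_T|\ge\gamma A,\qquad a_i\langle z_i,\theta_t\rangle\le\Lambda a_i+\Lambda e^{-\Lambda},\qquad\sum_{t<T}\mathbb E|S_{t+1}-S_t|^2\le(1+L)\mathbb EA.$$
Expanding $|S_T|^2$ one step at a time gives
$$\gamma^2\mathbb EA^2\le(2\Lambda/\eta+1+L)\mathbb EA+2\sigma\mathbb E[AM]+2\Lambda/\eta.$$
If $\mathbb EA^2\ge1$, apply Cauchy–Schwarz and divide by $(\mathbb EA^2)^{1/2}$. Otherwise the claim is immediate, since $\gamma\le1$. ∎

## 5 Discussion

### 5.1 Other Routes to Bounded Privacy Loss

Privacy filters [6] bound a point's cost by ceasing to use the point once its budget is spent. Convergent privacy bounds [12, 13] hide the intermediate models, and use strong convexity or a bounded domain. Both approaches give worst-case guarantees. Ours are per-instance, but they apply to the unmodified algorithm with every checkpoint public.

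The domain plays opposite roles in the two kinds of result. A bounded domain helps the last iterate forget the past. It also keeps every logistic sensitivity bounded below, and so removes the decay studied here.

### 5.2 Limitations and Theoretical Questions

Our results cover linear models, including a final layer on frozen features, with a constant step size and no weight decay. They do not establish rates for the deep networks in [1]. Apart from Section 4.2 the constants are not explicit, and the asymptotic rate may appear only after a long time. In high dimension, interior points can be rare, making the square-root law the more relevant case. We leave open whether Theorem 3.5 holds without a margin, and whether homogeneous networks admit a similar classification.

### 5.3 Applications

**Auditing.** The error codimension can be computed by linear programming, without training. It determines whether a long enough observation of the checkpoints must reveal membership.

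**Poisoning.** Add a copy of one interior point with its label flipped. The version cone becomes $\{0\}$, so every point that remains interior after its own deletion changes from bounded to linear leakage, in both directions. This is an extreme form of the amplification by poisoning studied in [22]. It also shows that these guarantees require the adversary not to control the rest of the dataset.

## 6 Conclusion

For linear classifiers, the decay of per-instance privacy cost is governed by the codimension of a point's error set in the version cone. Codimensions zero, one and two give linear, square-root and logarithmic leakage, and membership is eventually revealed. From codimension three onward, the entire infinite sequence of checkpoints has finite privacy cost.

## A Proofs

Replace $\theta$ by $\theta/(\eta\sigma)$ and each margin vector $z$ by $\eta\sigma z$. This preserves margins and $K$. The update becomes
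$$\theta_{t+1}=\theta_t+p_t+\xi_t,\qquad p_t=\sum_xb_{t,x}\sum_{z'\in Z(x)}a_{x,z'}(\theta_t)z',$$
with rescaled coefficients that still satisfy (M1) and (M2). Write $\bar\theta$ for the projection of $\theta$ onto $K$. Let $E=\mathrm{span}\,K$, with orthogonal projection $\Pi_E$.

We use four known tools.

**(T1) Hoffman's bound [23].** For a finite system of homogeneous linear inequalities, the distance from a point to the solution set is at most a constant times its largest violation.

**(T2) The Skorokhod map [24].** Let $K$ be a convex polyhedron with nonempty interior in $E$. For a right-continuous path $w$ with left limits and $w(0)\in K$, its normal reflection is the path $y=w+\kappa$ in $K$. Here $\kappa(0)=0$, $\kappa$ has locally bounded variation, and $d\kappa(u)$ is an inward normal at $y(u)$. The map $w\mapsto y$ is Lipschitz in the supremum norm, with a constant independent of the horizon.

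**(T3) Heat kernel bounds.** On a compact convex domain of dimension $m$, reflected Brownian motion has a symmetric transition density $\mathsf p_s$. For $0<s\le1$,
$$\mathsf p_s(y,y')+\sqrt s\,|\nabla_y\mathsf p_s(y,y')|\le Cs^{-m/2}e^{-c|y-y'|^2/s}.$$
See [25, Theorem 3.2.9] and [26, Theorem 1.2].

**(T4) Exponential drift [27].** If $\mathbb EA\le-c$ and $\mathbb Ee^{|A|}\le C$, then $\mathbb Ee^{\lambda A}\le1-\lambda c/2$ for all positive $\lambda$ below a threshold depending only on $c,C$. This follows from $e^u\le1+u+u^2e^{|u|}$.

In A.1–A.4, fix $z\in Z(x^*)$ and put
$$k_z=\dim K-\dim\{y\in K:\langle z,y\rangle\le0\},\qquad h_r(\theta)=e^{-\langle z,\theta\rangle_+/r},\qquad h_\infty=1.$$
Unless stated otherwise, constants do not depend on the starting point or on $t,s,r$.

### A.1 The Model Stays Near the Cone

**Lemma A.1.** *There are $\lambda>0$ and $r_0\ge\max(1,|z|/\lambda)$ such that $W_r=e^{\lambda\rho}h_r$ satisfies, for all $r_0\le r\le\infty$,*
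$$\mathbb E_\theta W_r(\theta_1)\le(1-c)W_r(\theta)+Ch_r(\bar\theta).$$
*In particular,*
$$\mathbb E_\theta e^{\lambda\rho(\theta_t)}\le Ce^{\lambda\rho(\theta)}\qquad\text{for all }t.\tag{4}$$

*Proof.* If $\rho(\theta)>0$, then
$$\rho(\theta_1)\le|\theta_1-\bar\theta|\le\rho(\theta)+\frac{\langle\theta-\bar\theta,\theta_1-\theta\rangle+\frac12|\theta_1-\theta|^2}{\rho(\theta)}.$$
Every training vector $z'$ satisfies $\langle z',\bar\theta\rangle\ge0$. Hence
$$\mathbb E_\theta\rho(\theta_1)-\rho(\theta)\le\frac{C+q\sum_{x,z'}a_{x,z'}(\theta)\langle z',\theta\rangle}{\rho(\theta)}.\tag{5}$$
By (M1), each summand is bounded above. By (M2) and (T1), the most violated constraint contributes at most $-c\rho(\theta)$. The right side of (5) is therefore at most $-c$ once $\rho(\theta)\ge R_0$, for some $R_0$.

Choose $\lambda$ so that (T4) applies to every variable with mean at most $-c/2$ and absolute value at most $2|\theta_1-\theta|$. This choice does not depend on $z$. For $r$ large and $\rho(\theta)\ge R_0$, the increment of $\rho-\langle z,\cdot\rangle_+/(\lambda r)$ is such a variable. This gives the contraction of $W_r$.

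If $\rho(\theta)<R_0$, then $\mathbb E_\theta W_r(\theta_1)\le Ch_r(\bar\theta)$, because $\ln W_r$ is uniformly Lipschitz. Iterating the case $r=\infty$ gives (4). ∎

### A.2 Coupling with Reflected Brownian Motion

Approximating reflection by a restoring drift is the idea behind penalization methods [28]. Here the drift is supplied by the sampled gradients.

Let $B$ be a Brownian motion with $B_{t+1}-B_t=\xi_t$. Let $Y$ be the normal reflection of $\bar\theta_0+\Pi_EB$ in $K$. If $K=\{0\}$, take $Y=0$.

**Lemma A.2.** *For each integer $s\ge2$,*
$$\max_{t\le s}|\theta_t-Y_t|\le C\big(\rho(\theta_0)+\ln s+J\big),$$
*where $J\ge0$ and $\mathbb P(J>u)\le Ce^{-cu}$, uniformly in $s$ and $\theta_0$.*

*Proof.* Call a training vector $z'$ *active* at time $t$ if $\langle z',\theta_t\rangle\le\ln s$. Split $p_t=p_t'+p_t''$ into its active and inactive terms. Then $|p_t'|\le C$, and (M1) gives $|p_t''|\le C/s$.

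There are finitely many possible active sets. By (T1), we can choose $y_t\in K$ orthogonal to every active vector, with
$$|y_t-\theta_t|\le C(\ln s+\rho(\theta_t)).$$
For $y\in K$ we have $\langle\Pi_Ep_t',y-y_t\rangle=\langle p_t',y\rangle\ge0$. Thus $\Pi_Ep_t'$ is an inward normal at $y_t$. It follows that the step path $y_{\lfloor u\rfloor}$ is exactly the reflection of
$$w(u)=y_{\lfloor u\rfloor}-\sum_{1\le j\le u}\Pi_Ep_j'.$$

With $t=\lfloor u\rfloor$, the difference between $w(u)$ and $\bar\theta_0+\Pi_EB_u$ is
$$\Pi_E\Big[(y_t-\theta_t)+(\theta_0-\bar\theta_0)+p_0'-p_t'+\sum_{j<t}p_j''+B_t-B_u\Big].$$
By (T2),
$$\max_{t\le s}|\theta_t-Y_t|\le C\Big(\ln s+\max_{t\le s}\rho(\theta_t)+\sup_{u\le s}|B_u-B_{\lfloor u\rfloor}|\Big).$$
A union bound over the steps, using (4) and Gaussian tails, completes the proof. ∎

We also need the classical fact that, started at the apex, $Y_t$ has the law of $\sqrt t\,G$. To verify it, note that reflection in a cone is orthogonal to the position. So $|Y|$ is a Bessel process, just as for free Brownian motion in $E$. For continuous, compactly supported $f$, symmetry gives
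$$\int_{K\cap\{|y|\le\epsilon\}}\mathbb E_yf(Y_t)\,dy=\int_Kf(y)\,\mathbb P(|y+\Pi_EB_t|\le\epsilon)\,dy.$$
Divide by $\epsilon^{\dim K}$ and let $\epsilon\to0$. The density from the apex is then proportional to $e^{-|y|^2/(2t)}$ on $K$.

By (T2), moving the start from $0$ to $\bar\theta_0$ changes $Y$ by at most $C|\bar\theta_0|$. Lemma A.2 now proves Theorem 3.2(c).

### A.3 Estimates for the Reflected Process

Assume $k_z\ge1$. Then $\langle z,\cdot\rangle\ge0$ on $K$, since a negative value would persist on a relatively open set. For $y\in K$, define $u_{r,s}(y)=\mathbb E_yh_r(Y_s)$.

**Lemma A.3.** *For $r\ge1$, $s\ge r^2$ and $y,y'\in K$,*
$$u_{r,s}(y)\le C(r/\sqrt s)^{k_z}h_{2\sqrt s}(y),\tag{6}$$
$$|u_{r,s}(y)-u_{r,s}(y')|\le C(r/\sqrt s)^{k_z}\frac{|y-y'|}{\sqrt s}\max\{h_{2\sqrt s}(y),h_{2\sqrt s}(y')\}.\tag{7}$$
*Moreover,*
$$u_{1,s}(0)\ge cs^{-k_z/2},\qquad u_{r,\lceil r^2\rceil}(y)\ge c\,h_r(y).\tag{8}$$

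*Proof.* Apply (T3) to the intersection of $K$ with the unit ball. By scaling, it holds with the same constants on the intersection with any ball of radius at least $\sqrt s$. We prove (6) and (7) on these domains and then let the radius tend to infinity. This is valid because the reflected processes agree until they reach the sphere.

Let $F=\mathrm{span}(K\cap z^\perp)$, which has codimension $k_z$ in $E$. By (T1), $\langle z,y'\rangle\ge c\,\mathrm{dist}(y',F)$ on $K$. Since $r\le\sqrt s$,
$$h_r(y')\le h_{2r}(y')\,h_{2\sqrt s}(y')\le e^{-c\,\mathrm{dist}(y',F)/r}\,h_{2\sqrt s}(y)\,e^{C|y-y'|/\sqrt s}.$$
Integrate this against the bound in (T3), absorbing the last factor into the Gaussian. Directions in $F$ contribute $Cs^{(\dim K-k_z)/2}$, and the other directions contribute $Cr^{k_z}$. This proves (6), and the same bound for $\sqrt s\,|\nabla u_{r,s}|$. Integrating the gradient along a segment gives (7).

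For (8), choose a basis of $F$ from $K\cap z^\perp$, and extend it to a basis of $E$ by $k_z$ vectors of $K$. Shrink these last vectors by $s^{-1/2}$. The resulting parallelepiped lies in a fixed bounded part of $K$ and has volume $cs^{-k_z/2}$. On it, $\langle z,\cdot\rangle\le C/\sqrt s$. Since $u_{1,s}(0)=\mathbb Ee^{-\sqrt s\langle z,G\rangle}$, the first bound follows.

The second follows from Jensen's inequality and $\mathbb E|Y_s-Y_0|\le C\sqrt s$, which is a consequence of (T2). ∎

### A.4 Proof of Theorem 3.2(a) and (b)

Assume first that $k_z\ge1$. Put $\omega=e^{\lambda\rho(\theta_0)}$, and let $r_1\ge r_0$ be a large constant to be chosen. The constants in Steps 1–3 do not depend on $r_1$ once it exceeds a fixed threshold.

**Step 1: One block.** For $r\ge1$ and integers $s\ge\max(r^2,r_1^2)$ and $1\le\ell\le s$, we claim
$$\big|\mathbb E_\theta u_{r,s}(\bar\theta_\ell)-u_{r,s+\ell}(\bar\theta)\big|\le C(r/\sqrt s)^{k_z}\frac{\ln s}{\sqrt s}\,W_{2\sqrt s}(\theta).\tag{9}$$
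Use the coupling of Lemma A.2, under which $u_{r,s+\ell}(\bar\theta)=\mathbb Eu_{r,s}(Y_\ell)$. Put $\mathcal E=|\theta_\ell-Y_\ell|$ and $B^*=\sup_{u\le s}|B_u|$.

Projection is nonexpansive, so $|\bar\theta_\ell-Y_\ell|\le\mathcal E$. Both points are within $\rho(\theta)+CB^*+\mathcal E$ of $\theta$. By (7), the left side of (9) is at most
$$C(r/\sqrt s)^{k_z}s^{-1/2}h_{2\sqrt s}(\theta)\;\mathbb E\Big[\mathcal E\,e^{C(\rho(\theta)+B^*+\mathcal E)/\sqrt s}\Big].$$
For large $s$, Lemma A.2 and Cauchy–Schwarz bound the expectation by
$$C(\rho(\theta)+\ln s)e^{C\rho(\theta)/\sqrt s}\le Ce^{\lambda\rho(\theta)}\ln s.$$
This proves (9).

**Step 2: Summing the blocks.** As in inductive proofs of Berry–Esseen bounds [29], we bound an unknown best constant in terms of itself. Fix $T$, and let $M$ be the least number such that
$$\mathbb Eh_r(\bar\theta_t)\le M\omega\big(r/\sqrt{t+1}\big)^{k_z}\qquad(t\le T,\ r\ge r_1).$$
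It is finite because $h_r\le1$. Iterating Lemma A.1 and summing the geometric weights gives
$$\mathbb EW_r(\theta_t)\le C(1+M)\omega\big(r/\sqrt{t+1}\big)^{k_z}\qquad(t\le T,\ r\ge r_1).\tag{10}$$

Take $t\le T$ and $r,s$ as in Step 1. Put $\tau=t+s$ and $s_j=\min(2^js,\tau)$. The sequence $\mathbb Eu_{r,s_j}(\bar\theta_{\tau-s_j})$ starts at $\mathbb Eu_{r,s}(\bar\theta_t)$ and ends at $u_{r,\tau}(\bar\theta_0)$.

To compare consecutive terms, apply (9) from time $\tau-s_{j+1}$, with $s_j$ in place of $s$ and $\ell=s_{j+1}-s_j$. The weight that appears satisfies
$$\mathbb EW_{2\sqrt{s_j}}(\theta_{\tau-s_{j+1}})\le C(1+M)\omega\,(s_j/\tau)^{k_z/2}.$$
If $s_{j+1}\le\tau/2$, this follows from (10). Otherwise $s_j>\tau/4$, and it follows from (4). Summing over $j$ gives
$$\big|\mathbb Eu_{r,s}(\bar\theta_t)-u_{r,\tau}(\bar\theta_0)\big|\le C(1+M)\omega\,(r/\sqrt\tau)^{k_z}\frac{\ln s}{\sqrt s}.\tag{11}$$

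**Step 3: The upper bound.** Take $r\ge r_1$ and $s=\lceil r^2\rceil$. Combining (8), (11) and (6) gives
$$M\le C+C(1+M)\frac{\ln r_1}{r_1}.$$
Fix $r_1$ so that the coefficient of $1+M$ is at most $\frac12$. Then $M$ is bounded independently of $T$ and $\theta_0$. Since $W_1\le W_{r_1}$, (10) yields
$$\mathbb E\big[e^{\lambda\rho(\theta_t)}e^{-\langle z,\theta_t\rangle_+}\big]\le C\omega\,r_1^{k_z}(t+1)^{-k_z/2}.\tag{12}$$

**Step 4: The lower bound.** Suppose $\rho(\theta_0)\le R$, and allow constants to depend on $R$. By (7) and (8),
$$u_{1,\tau}(\bar\theta_0)\ge c\tau^{-k_z/2}-C|\bar\theta_0|\tau^{-(k_z+1)/2}.$$
Take $r=1$ in (11), and fix $s$, depending only on $R$, so that the error in (11) is at most half the leading term. Put $r_2=2\sqrt s$. By (6),
$$\liminf_t t^{k_z/2}\,\mathbb Eh_{r_2}(\bar\theta_t)\ge c.$$

Because $r_2\ge|z|/\lambda$, we have $h_{r_2}(\bar\theta)\le W_{r_2}(\theta)$. On $\{\langle z,\theta\rangle>R'\}$, the latter is at most $e^{-R'/(2r_2)}W_{2r_2}(\theta)$. Therefore
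$$\mathbb P(\langle z,\theta_t\rangle\le R')\ge\mathbb Eh_{r_2}(\bar\theta_t)-e^{-R'/(2r_2)}\mathbb EW_{2r_2}(\theta_t).$$
By (10), a large enough constant $R'$ gives
$$\liminf_t t^{k_z/2}\,\mathbb P(\langle z,\theta_t\rangle\le R')\ge c.\tag{13}$$

**Step 5: Codimension zero and conclusion.** If $k_z=0$, then (12) follows from (4). For (13) there are two cases. If $z$ vanishes on $K$, then $\langle z,\theta_t\rangle\le|z|\rho(\theta_t)$, and (4) with Markov's inequality suffices. Otherwise $z$ is negative somewhere on $K$. Then $\mathbb P(\langle z,G\rangle<0)>0$, and part (c) suffices.

From any model with $\langle z,\theta\rangle\le R'$, the next model errs on $x^*$ with probability bounded below, since $|p_t|\le C$. Conditions (M1), (M2) and linear independence give
$$c\,\mathbf 1\{\theta\text{ errs on }x^*\}\le\Delta(\theta)^2\le C\sum_{z\in Z(x^*)}e^{-\langle z,\theta\rangle_+}.$$
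As $k=\min_zk_z$, parts (a) and (b) follow from (4), (12) and (13). ∎

### A.5 Proof of Theorem 3.5

We show that
$$\mathbb Ee^{cN_\infty}\le C\tag{14}$$
when training on either $X$ or $X'$. All constants in this section are independent of $n$. The increments $|\theta_1-\theta|$ have uniformly bounded exponential moments, because $q=L/n$ and $S$ is compact.

**Geometry.** Here let $K=\{\theta:\langle z,\theta\rangle\ge0\text{ for all }z\in S\}$, and let $\rho$ be the distance to this cone. Since $z^*$ is interior, $\langle z^*,y\rangle\ge r|y|$ on $K$ for some $r>0$. Define
$$U=\{u:|u|\le1,\ \langle z,u\rangle\ge-\gamma/40\text{ for all }z\in S\},\qquad\psi(\theta)=\max_{u\in U}\langle u,\theta\rangle+\frac{\langle w,\theta\rangle}{20}.$$
The function $\psi$ is convex and $1.05$-Lipschitz, and
$$\psi(\theta+az)\ge\psi(\theta)+a\gamma/40\qquad(a\ge0,\ z\in S).\tag{15}$$
It is also nondecreasing along $z^*\in\mathrm{cone}(S)$.

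Put $\mu=r/(2r+2|z^*|)$ and $\Phi=\rho-\mu\psi$. Then
$$\langle z^*,\theta\rangle\ge r|\theta|-(r+|z^*|)\rho(\theta)\ge-(r+|z^*|)\Phi(\theta).\tag{16}$$

Choose $0<\epsilon\le\mu/2$ with $2\epsilon\max_S|z|\le\gamma/40$. If $\theta\ne0$ and $\rho(\theta)\le2\epsilon|\theta|$, then $\theta/|\theta|\in U$, so
$$\psi(\theta)=|\theta|+\langle w,\theta\rangle/20.\tag{17}$$
Call $\theta$ *near* if $\rho(\theta)\le\epsilon|\theta|$, and *far* otherwise. Near points satisfy $\psi\ge0.95|\theta|$ and $\Phi\le-c|\theta|$.

Every unit vector with $\rho\ge\epsilon$ has negative inner product with some point of $S$. By compactness, finitely many balls of positive $\nu$-measure witness this uniformly. The strong law of large numbers then gives, almost surely for all large $n$:
$$\text{every far }\theta\text{ has }\langle z_i,\theta\rangle\le-c|\theta|\text{ for at least }cn\text{ sample points}.\tag{18}$$
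We work on this event.

**The model returns toward the cone.** Inequality (5) holds for the present cone, with a constant independent of $n$. For far $\theta$, (18) bounds its numerator by $C-c|\theta|$. Since $\rho\le|\theta|$, the drift of $\rho$ is at most $-c$ at far points of large norm. The drift of $\psi$ is nonnegative everywhere, by (15) and Jensen's inequality.

We can therefore apply (T4) to the increment of $\Phi$ at those points. At all other points, $\Phi\le C-c|\theta|$. For a small $\lambda\le r+|z^*|$, we obtain
$$\mathbb E_\theta e^{\lambda\Phi(\theta_1)}\le(1-c)e^{\lambda\Phi(\theta)}+C(1+|\theta|)^{-5/2}.\tag{19}$$

**The model escapes to infinity.** Let $\chi(\theta)=\mathbb E\psi(\theta+\xi)-\psi(\theta)$. This function is bounded and continuous. It is strictly positive because $\psi$ is convex and not affine.

At a near point, (17) holds at $\theta+\xi$ unless $|\xi|>\epsilon|\theta|/3$. Taylor expansion of the norm therefore gives
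$$\chi(\theta)=\frac{d-1+o(1)}{2|\theta|}$$
uniformly over near points as $|\theta|\to\infty$. As $d\ge3$, we can fix $R$ such that $\chi\ge0.94/\psi$ at all near points with $|\theta|>R$.

Let $A=\sum_{i\le n}b_ia_i(\theta)$. By (15) and Gaussian concentration for Lipschitz functions, for $y>0$,
$$\mathbb E_\theta e^{-y(\psi(\theta_1)-\psi(\theta))}\le e^{-y\chi(\theta)+0.552y^2}\;\mathbb Ee^{-y\gamma A/40}.$$
For a sufficiently small $y_0\le\lambda\mu$ and all $y\le y_0$, the right side is bounded as follows.

- If $|\theta|\le R$, it is at most $1-cy$, since $\chi\ge c$ there.
- If $\theta$ is far, it is at most $1-cy$, since (18) gives $\mathbb P(A\ge c)\ge c$.
- Otherwise it is at most $1-0.93y/\psi(\theta)+0.56y^2$, by $e^u\le1+u+u^2$ for $|u|\le1$.

Define
$$F(\theta)=\int_0^{y_0}y^{-1/2}e^{-y\psi(\theta)}dy,\qquad I(\theta)=\int_0^{y_0}y^{1/2}e^{-y\psi(\theta)}dy.$$
In the first two cases, the drift of $F$ is at most $-cI$. In the third, integration by parts gives $\int_0^{y_0}y^{3/2}e^{-y\psi}dy\le1.5I/\psi$. The drift is then at most $(-0.93+0.84)I/\psi$.

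Since $\psi\le1.05|\theta|$, we have $I\ge c(1+|\theta|)^{-3/2}$. In all three cases,
$$\mathbb E_\theta F(\theta_1)\le F(\theta)-c(1+|\theta|)^{-5/2}.\tag{20}$$

**Combining the bounds.** Let $V=1+e^{\lambda\Phi}+C'F$, with $C'$ large. By (19) and (20),
$$\mathbb E_\theta V(\theta_1)\le V(\theta)-ce^{\lambda\Phi(\theta)}.$$
Since $y_0\le\lambda\mu$ and $\Phi\ge-\mu\psi$, we have $V\le C\max(1,e^{\lambda\Phi})$. By (M1) and (16), $\Delta^2\le C\min(1,e^{\lambda\Phi})$. Thus $V\Delta^2\le Ce^{\lambda\Phi}$, and
$$\mathbb E_\theta V(\theta_1)\le V(\theta)e^{-c\Delta(\theta)^2}.$$
It follows that $V(\theta_t)e^{cN_t}$ is a supermartingale. As $V\ge1$, this proves (14).

Fix $\alpha>1$ and an integer $\beta\ge2\alpha-1$. For large $n$, the number $2(\alpha-1)\kappa_\beta q^2$ is below the constant $c$ in (14). Lemma 3.3 and Jensen's inequality give $D_\alpha(P_T\|Q_T)\le Cq^2$ for every $T\le\infty$. This also bounds $D_1$.

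Finally, the logistic loss has $\Delta(\theta_0)>0$, and $v\le\sigma^2+2L$. The first step alone therefore gives $D_1(P_T\|Q_T)\ge cq^2$ in Lemma 3.3. Substituting $q=L/n$ completes the proof. ∎
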